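# Network Oblivious Transfer with Malicious Parties: When Is the Capacity Positive?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which finite memoryless networks, assisted by a public channel, allow oblivious transfer (OT) between two of their users when users may cheat. Security is statistical and permits abort. For non-colluding parties, any one of whom may be malicious, we answer this for every network and any number of users: the OT capacity is positive if and only if, after redundant inputs are deleted, the transition law satisfies an explicit finite condition. Under arbitrary collusion, the same condition decides the question for networks in which no coalition gains information by an undetectable change of its inputs. These include all i.i.d. sources. In both settings, either a positive rate is achievable with exponentially small error, or a single bit cannot be transferred with error below 1/10. On a multiple-access channel with non-colluding parties, a sender has positive rate exactly when the output of the reduced channel does not determine her input. For nonredundant channels this remains true when the senders cheat jointly.

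**Index Terms**—Oblivious transfer, multiple-access channel, malicious parties, collusion, completeness.

## I. Introduction

In oblivious transfer (OT), Alice holds two strings and Bob obtains the one he chooses. Alice must not learn the choice, and Bob must not learn the other string. OT between all pairs of parties suffices for general secure computation with abort [2], [3]. Two parties cannot obtain it from noiseless communication, but they can obtain it from noise [4]. The best string length per channel use is the OT capacity [5], [6].

Aghaee, Akhbari and Deppe [1] study this capacity on the discrete memoryless multiple-access channel (DM-MAC), with senders who follow the protocol and do not collude. They leave three situations open: one malicious sender, two malicious senders, and collusion with the receiver. For two malicious senders they suggest that the rate may be zero.

Behind these questions lies a more basic one: which noisy networks allow OT at all when parties cheat? For two parties it was settled by Kraschewski, Maji, Prabhakaran and Sahai [7]. Their answer does not extend by splitting a network into two sides. On the channel $Y=X_1\oplus X_2$, every split of the three users gives a useless two-party resource, and yet OT is possible.

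We treat networks with any number of users, each of whom may both transmit and receive. We define a finite condition on the transition law, called admissibility, and prove the following.

- With one malicious party, the capacity is positive if and only if the network is admissible after redundant inputs are deleted (Theorem 9).
- With arbitrary malicious coalitions, admissibility is necessary and sufficient for *rigid* networks, in which an undetectable change of inputs brings no information. Every i.i.d. source is rigid (Theorem 10).
- For every network and every collusion structure, one bit of OT with a sufficiently small constant error implies positive capacity (Theorem 11).

On the DM-MAC, these results decide whether a positive rate exists in the first situation of [1] for all channels, in the second for all nonredundant channels, and in the third for all rigid channels. We do not compute the value of the capacity.

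Section II collects preliminaries and Section III reviews earlier work. Sections IV and V contain the model and the results. Examples follow in Section VI, and Section VII concludes.

## II. Preliminaries

### 1. Notation

Total variation distance is written $\|\cdot\|$. For a set $C$ of parties, $v_C=(v_i)_{i\in C}$, and $C^c$ is the complement. Markov chains are written $X-Y-Z$.

### 2. Simple Matrices

A nonnegative matrix is *simple* if any two nonzero rows are proportional or have disjoint supports. Equivalently, up to permutations and zero rows and columns, it is block diagonal with positive blocks of rank one. Simplicity is preserved by transposition, by taking submatrices, and by positive scaling of rows and columns.

### 3. Hashing

Let $\operatorname{guess}(K|E)=\sum_e\max_\kappa\Pr[K=\kappa,E=e]$.

**Lemma 1** (Leftover hash lemma [8]). If $h$ is an independent two-universal hash function onto $k$ bits, then $(h(K),h,E)$ is within $\frac12\sqrt{2^k\operatorname{guess}(K|E)}$ of $(U,h,E)$, where $U$ is uniform and independent.

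### 4. Codes

Let $\mathbb F$ be the field of size $q=2^{12}$. In the Garcia–Stichtenoth tower over $\mathbb F$ [9], the genera tend to infinity with bounded consecutive ratios, and the number of rational places divided by the genus tends to $63$. A member of large genus $t$ therefore has distinct rational places $O,P_1,\dots,P_{40t},Q_1,\dots,Q_{15t}$. Put $\mathcal L_1=\mathcal L(18tO)$ and $\mathcal L_2=\mathcal L(36tO)$. The Riemann–Roch theorem gives the following.

**Lemma 2.**

(a) A product of two elements of $\mathcal L_1$ lies in $\mathcal L_2$.

(b) A uniform element of $\mathcal L_1$ or $\mathcal L_2$ takes independent uniform values at any $16t$ of the places $P_j,Q_l$.

(c) Evaluation at $P_1,\dots,P_{40t}$ maps $\mathcal L_2$ bijectively onto a code $\mathcal C$ of codimension $5t-1$ and distance at least $4t$.

## III. Related Works and Known Results

### A. Two parties

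The noisy channels that yield OT were identified in [5], [12]. Positive rates against malicious parties were obtained in [13], and explicit rates for generalized erasure channels are given in [14]. For honest-but-curious parties we use the following theorem.

**Lemma 3** ([10], [11]). Suppose the matrix of $P_{UV}$ is not simple. For every $\epsilon>0$, finitely many samples of $(U,V)$ and public discussion yield one-bit OT from the holder of $U$ to the holder of $V$, with error $\epsilon$ against honest-but-curious parties.

Against malicious parties, a finite two-party functionality is complete exactly when it is not simple after redundant inputs are removed [7]. This is the closest earlier result. For two parties, Theorem 9 gives the same criterion.

### B. More than two parties

Characterizations are known for particular resources: private channels between all pairs [17], incomplete networks of private channels [18], and graphs of OT channels [19]. OT rates on shared channels are studied in [1], [20], [21]. We also need a fact about key agreement.

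**Lemma 4** ([15], [16]). Let $(U,V,E)$ be sampled i.i.d. with $I(U;V|E)>0$, and let $E^n$ be public. By public discussion, the holders of $U^n$ and $V^n$ can agree on a secret key of any fixed length, with error and leakage tending to zero in total variation.

### C. Borrowed techniques

The notion of redundancy is from [7]. The honest-but-curious construction uses replicated multiplication [22] and precomputation [23]; see [18] for related combinations of protocols. Statistical tests of channel use appear in [5], [7], and the fact that an undetectable lie cannot change a sufficient statistic underlies [24]. The last three steps of Protocol 1 follow the use of algebraic-geometry codes in [13], [25], [26]. Their analysis uses min-entropy splitting [27] and the simulation argument of [28].

## IV. System Model

A *network* on a finite set $\mathcal P$ of parties is a transition law $W(y_{\mathcal P}|x_{\mathcal P})$ on finite alphabets. In each independent use, party $i$ supplies $x_i$ and then receives $y_i$. We write
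$$v_i=(x_i,y_i),\qquad w(v)=W(y|x).$$
Alphabets may be singletons, so the model includes the DM-MAC. A *source* is a network without inputs.

The parties also have private randomness and a free authenticated public channel that delivers the same message to everyone. A protocol is a finite sequence of network uses and public messages from finite alphabets. Missing or malformed symbols are replaced by a default.

Alice is party $a$ and holds $M_0,M_1\in\{0,1\}^k$. Bob is party $b$ and holds $Z\in\{0,1\}$. A *collusion structure* $\mathcal A$ is a family of subsets of $\mathcal P$ that contains all singletons and is closed under taking subsets. The parties are *non-colluding* if $\mathcal A$ has no larger sets. Let $\mathcal A'$ consist of the members of $\mathcal A$ that do not contain both $a$ and $b$.

**Definition 1.** In the ideal execution, a trusted party receives $(M_0,M_1)$ and $Z$ and gives $M_Z$ to Bob. A simulator acts for a coalition $C$. It may change the coalition's inputs and, if $C\ne\emptyset$, it may abort instead.

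A protocol has *error at most $\epsilon$* if every strategy of every $C\in\mathcal A'$ has a simulator such that, for all inputs, the view of $C$ together with the output of an honest Bob is within $\epsilon$ of its ideal counterpart. Strategies and simulators are computationally unbounded. In the *honest-but-curious* version, $C$ follows the protocol, and the simulator neither changes inputs nor aborts.

The capacity $C_{\rm OT}(W,\mathcal A)$ is the supremum of $\liminf k/n$ over sequences of protocols with $n$ network uses and vanishing error against malicious coalitions.

**Definition 2.** A set $S\subseteq C^c$ is *$C$-closed* if $w(v)=f(v_S,v_C)\,g(v_{S^c})$ for some nonnegative $f,g$.

Let $V$ result from independent inputs of full support. Then $S$ is $C$-closed exactly when $I(V_S;V_{C^c\setminus S}|V_C)=0$.

**Lemma 5.** Join $i,j\notin C$ by an edge if $I(V_i;V_j|V_D)>0$ for some $D\supseteq C$ containing neither. The $C$-closed sets are the unions of connected components of this graph.

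*Proof.* Independence across a closed set survives conditioning on further coordinates, so no edge leaves such a set. Conversely, the chain rule writes $I(V_S;V_{C^c\setminus S}|V_C)$ as a sum of terms $I(V_i;V_j|V_D)$ with $i\in S$, $j\notin S$ and $D\supseteq C$. They all vanish if no edge leaves $S$. ∎

We write $[i]_C$ for the component of $i$, which is the smallest $C$-closed set containing $i$.

**Definition 3.** The network is *admissible* for $\mathcal A$ if the following hold.

**(A1)** For every $C\in\mathcal A$ containing neither $a$ nor $b$, we have $b\in[a]_C$.

**(A2)** For all $A,B\in\mathcal A'$ with $a\in A$ and $b\in B$, put
$$S=[a]_B,\qquad T=[b]_A,\qquad R=(S\cup T)^c.$$
Then either $S\cap T\neq\emptyset$, or the matrix $(v_S,v_T)\mapsto w(v_S,v_T,v_R)$ is not simple for some $v_R$.

Informally, $S$ contains the parties whom Alice can reach unheard by $B$, and $T$ those whom Bob can reach unheard by $A$. Condition (A2) asks for a common helper, or for noise between the two groups.

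**Definition 4.** For input distributions $\lambda,\mu$ of party $i$, we say that $\lambda$ *imitates* $\mu$ if some stochastic kernel $\Lambda$ satisfies
$$\sum_{v_i}\lambda(x_i)\,w(v_i,v_{-i})\,\Lambda(v_i'|v_i)=\mu(x_i')\,w(v_i',v_{-i})\quad\text{for all }v_i',v_{-i}.\tag{1}$$
An input $x$ is *redundant* if the point mass $\delta_x$ is imitated by some $\lambda$ with $\lambda(x)=0$. A *reduced network* $W^\circ$ is obtained by deleting redundant inputs one at a time until none is left.

Redundancy is a linear feasibility problem in $\lambda$ and the products $\lambda\Lambda$.

**Definition 5.** Let $p$ be a product input distribution. Suppose $C$ replaces $p_C$ by a joint distribution $\lambda$ and maps $V_C$ through a kernel to $V_C'$, so that $(V_C',V_{C^c})$ has the law that $V$ has under $p$. We call $p$ *rigid for $C$* if every such replacement leaves $H(V_{C^c}|V_C)$ unchanged. The network is *rigid for $\mathcal A$* if one full-support $p$ is rigid for every $C\in\mathcal A'$.

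Rigidity for $C$ holds whenever $H(V_{C^c}|X_C=x,Y_C)$ does not depend on $x$. In particular, every source is rigid.

## V. Main Results and Proofs

### A. Limits of OT

**Proposition 6.** If $W$ is not admissible, every OT protocol has error at least $1/10$, against malicious and against honest-but-curious parties.

If $W$ is admissible, one-bit OT is possible with arbitrarily small error against honest-but-curious parties. The protocol uses the network only with fresh inputs from any prescribed full-support product distribution.

*Proof.* In Appendix A.

### B. A protocol against malicious parties

A *seed protocol* has no inputs. It ends with Alice holding $(\alpha,\gamma)\in\mathbb F^2$ and Bob holding $(\beta,\omega)\in\mathbb F^2$, where ideally $\omega=\alpha\beta+\gamma$. The secret to be kept from $C\in\mathcal A'$ is
$$\sigma_C=\begin{cases}\beta,&a\in C,\\ \alpha,&b\in C,\\ (\alpha,\beta,\gamma),&a,b\notin C.\end{cases}$$

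In stage $0$ each party draws a finite random tape. Its *state* consists of this tape and its network inputs and outputs so far. Each stage $s=1,\dots,L$ is either a network use or one public message. A network input is drawn from a distribution determined by the party's state and the transcript. Messages and final outputs are functions of the state and the transcript.

Fix $C$. Let $G_s$ be the states of the parties outside $C$ after stage $s$. Let the *record* $\Gamma_s$ consist of the transcript and the network inputs and outputs of $C$. Let $\Pi_s$ be the law of $(\Gamma_s,G_s)$ when everyone is honest.

**Definition 6.** A strategy of $C$ is *undetectable* if, for every $s$, some kernel that preserves the transcript maps $\Gamma_s$ to a record $\Gamma_s'$ with $(\Gamma_s',G_s)\sim\Pi_s$. The *leakage* of a strategy is
$$\mathbb E\,\big\|P_{\sigma_C|\Gamma_L}-\mathrm{uniform}\big\|.$$

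**Lemma 7.** Suppose every network use of a seed protocol has fresh inputs from a product distribution that is fixed in advance and rigid for $C$. The distribution may vary with the stage. Then every undetectable strategy of $C$ has the same leakage as the honest one.

*Proof.* In Appendix B.

---

**Protocol 1.** OT from a seed protocol.

*Parameters:* a small $\theta>0$, a genus $t$ as in Section II, $N=40t$ and $k=24t$.

1. The parties run $N+L|\mathcal A'|\lceil\theta N\rceil$ independent copies of the seed protocol, stage by stage.

2. After each stage $s\ge1$, they perform the following test for each $C\in\mathcal A'$.
   - A designated party outside $C$ selects $\lceil\theta N\rceil$ remaining copies uniformly.
   - The members of $C$ announce their network inputs and outputs in these copies.
   - The other parties then announce their states in these copies.
   - Everyone aborts if the empirical law of the announced records and states is farther than $\theta$ from $\Pi_s$. Otherwise the selected copies are discarded.

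   At the end $N$ copies remain, with outputs $(\alpha_j,\gamma_j)$ and $(\beta_j,\omega_j)$.

3. Bob draws $\varphi\in\mathcal L_1$ uniformly subject to $\varphi(Q_l)=Z$ for all $l$. He announces $e_j=\varphi(P_j)-\beta_j$.

4. Alice draws uniform $\psi\in\mathcal L_1$ and $\chi\in\mathcal L_2$, and announces
$$u_j=\psi(P_j)-\alpha_j,\qquad r_j=\chi(P_j)+\alpha_je_j-\gamma_j.$$
For $z=0,1$ she sets $K_z=((\chi+z\psi)(Q_l))_l$, draws an independent two-universal $h_z$ onto $k$ bits, and announces $h_z$ and $M_z\oplus h_z(K_z)$.

5. Bob decodes $(\omega_j+r_j+u_j\varphi(P_j))_j$ to a nearest word of $\mathcal C$. He evaluates the corresponding function at the $Q_l$, takes the result as $K_Z$, and decrypts. He sends nothing further.

---

**Proposition 8.** Let $\epsilon_0=1/(200q^3)$. Suppose a seed protocol has $\Pr[\omega\ne\alpha\beta+\gamma]\le\epsilon_0$ when everyone is honest, and every undetectable strategy of every $C\in\mathcal A'$ has leakage at most $\epsilon_0$. For small enough $\theta$, Protocol 1 then achieves a positive rate with exponentially small error against malicious coalitions.

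*Proof.* In Appendix C.

### C. Positivity of the OT capacity

**Theorem 9** (Non-colluding parties). Let $W$ be any network, let $W^\circ$ be any reduced network of $W$, and let the parties be non-colluding. If $W^\circ$ is admissible, then $C_{\rm OT}(W,\mathcal A)>0$, with exponentially small error. Otherwise every OT protocol over $W$ has error at least $1/10$.

*Proof.* In Appendix E.

**Theorem 10** (Colluding parties). Let $\mathcal A$ be any collusion structure, and let $W$ be rigid for $\mathcal A$; for example, $W$ may be any source. If $W$ is admissible, then $C_{\rm OT}(W,\mathcal A)>0$, with exponentially small error. Otherwise every OT protocol has error at least $1/10$.

**Theorem 11** (Amplification). For every $W$ and every $\mathcal A$, a one-bit OT protocol with error at most $\epsilon_0/288$ against malicious coalitions implies $C_{\rm OT}(W,\mathcal A)>0$, with exponentially small error.

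*Proof of Theorems 10 and 11.* In Appendix D.

By [3], applying Theorem 9 or 10 to every pair of parties also decides, in the respective setting, whether the network is complete for secure computation with abort.

### D. OT over the DM-MAC

As in [1], a DM-MAC is *nonredundant* if its output distributions $W(\cdot|x_1,\dots,x_K)$ are distinct extreme points of their convex hull.

**Corollary 12.** Consider OT from Alice-$i$ to Bob over a DM-MAC with any number of senders. Entropies refer to independent uniform inputs.

(a) If any one party may be malicious, the capacity is positive if and only if $H(X_i|Y)>0$ on the reduced channel.

(b) Suppose the channel is nonredundant, and either Bob or an arbitrary coalition of senders may be malicious. Then the capacity is positive if and only if $H(X_i|Y)>0$.

*Proof.* In Appendix F.

Senders who satisfy the condition obtain positive rates simultaneously by taking turns. Thus joint cheating by the senders does not force the rates to zero, contrary to the suggestion in [1].

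## VI. Examples

### A. Noiseless adder channels

Let the inputs be binary, with $Y=X_1+X_2$ or $Y=X_1\oplus X_2$. Both channels are reduced and have $H(X_i|Y)>0$. Both rates are therefore positive against any one malicious party.

If the senders may collude, take $A=\{1,2\}$ and $B=\{b\}$. Then $T=\{b\}$, and every row in (A2) has a single nonzero entry. So OT is impossible.

### B. Noisy adder channel

As in [1], let $Y=X_1+X_2$ with probability $p\in(0,1)$, and let $Y$ be an erasure otherwise. Allow any two parties to cheat jointly, and take $a=1$.

Condition (A1) holds. For $A=\{1\}$ and $B=\{b\}$, Alice-2 lies in $S\cap T$. For the other pairs, two rows that differ only in $x_1$ overlap at the erasure and are not proportional. With uniform inputs, $H(V_{C^c}|X_C=x,Y_C)$ is independent of $x$ for each $C\in\mathcal A'$. Theorem 10 gives a positive rate, and by symmetry the same holds for Alice-2.

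### C. A channel that is not rigid

Let Bob see $X_2\in\{0,1\}$. He receives the bit $X_1$ through a channel with erasure probability $1/2$ if $X_2=0$, and noiselessly if $X_2=1$. Allow any two parties to collude, and take $a=1$. The channel is reduced and admissible, but OT against malicious coalitions is impossible.

To see this, turn a protocol into a two-party protocol. Give Alice-2's random tape to both parties, deliver $X_1$ noiselessly, and let Bob simulate the erasures. An attack by Alice is an attack by $\{1,2\}$. An attack by Bob is an attack by $\{2,b\}$ that always sets $X_2=1$. The new resource has a simple matrix, so the error is at least $1/10$. Hence rigidity cannot be dropped from Theorem 10, even for reduced networks.

### D. Graphs of OT correlations

Let every two of $m$ parties share independent secret bits, and let each edge of a graph carry independent random OT correlations. Allow up to $c<m$ malicious parties. Here $[i]_C=C^c$. By Theorem 10, all pairs have positive capacity exactly when every two disjoint sets of $m-c$ parties are joined by an edge. This is the condition of [19].

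## VII. Conclusion

We have determined when the OT capacity against malicious parties is positive, for all finite networks without collusion and for all rigid networks with arbitrary collusion.

For colluding parties on a network that is not rigid, we have only the necessary condition of Proposition 6 and the multi-letter criterion of Theorem 11. In that case a coalition may secretly obtain information that honest parties lack, as on the unfair channels of [29]. A finite criterion for this case remains open.

## Appendix A: Proof of Proposition 6

### A. Converse

By padding, it suffices to treat $k=1$. Let $M_0,M_1,Z$ be independent uniform bits, and let everyone follow the protocol. Write $F$ for the transcript and $\hat M$ for Bob's output. Let $U_i$ collect the input, tape and network symbols of party $i$. Then
$$\Pr[u,f]=\prod_{i\in\mathcal P}\phi_i(u_i,f)\prod_{l=1}^n w(v^{(l)})\tag{2}$$
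for some nonnegative functions $\phi_i$.

In both cases below we find a variable $\Xi$ with $(M_0,M_1)-\Xi-(Z,\hat M)$. Let $d_z(\xi)\in[0,\frac12]$ be the least error probability in guessing $M_z$ from $\Xi=\xi$. If the protocol has error $\epsilon$, correctness gives
$$\mathbb E\,d_Z(\Xi)\le\epsilon.\tag{3}$$

*Suppose (A1) fails for $C$.* The set $[a]_C$ is closed and omits $b$. By (2), the Markov chain holds with $\Xi=(U_C,F)$. The simulated view of $C$ is independent of the inputs, so $\mathbb E\,d_Z(\Xi)\ge\frac12-\epsilon$. Hence $\epsilon\ge\frac14$.

*Suppose (A2) fails for $A,B$.* For each network use, consider the rank-one block of $w(\cdot,\cdot,v_R)$ that contains $(v_S,v_T)$. It is determined by $(v_S,v_R)$, and also by $(v_T,v_R)$. Let $\Xi$ consist of $F$, $U_R$ and these $n$ blocks. By (2), $U_S-\Xi-U_T$, which gives the required chain.

The variable $\Xi$ is a function of $(U_{T^c},F)$, and $T$ is $A$-closed. It is also a function of $(U_{S^c},F)$, and $S$ is $B$-closed. So (2) yields
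$$Z-(U_A,F)-\Xi,\qquad (M_0,M_1)-(U_B,F)-(\Xi,Z).\tag{4}$$
The simulated view of $A$ is independent of $Z$. Thus $\|P_{\Xi|Z=0}-P_{\Xi|Z=1}\|\le2\epsilon$, and
$$\mathbb E\,d_{1-Z}(\Xi)-\mathbb E\,d_Z(\Xi)=\tfrac12\sum_\xi\big(P(\xi|0)-P(\xi|1)\big)\big(d_1(\xi)-d_0(\xi)\big)\le\epsilon.\tag{5}$$

Let $\pi$ be the probability that the simulator for $B$ does not submit $Z$. This event is independent of the messages. On it, the simulated $\hat M$ is correct with probability at most $\frac12$. Hence $1-\pi/2\ge1-2\epsilon$, that is, $\pi\le4\epsilon$.

Any guess of $M_{1-Z}$ from the simulated view errs with probability at least $(1-\pi)/2$. By (4), $\mathbb E\,d_{1-Z}(\Xi)\ge\frac12-3\epsilon$. Together with (3) and (5), this gives $\epsilon\ge1/10$.

### B. Achievability

We use finitely many subprotocols, each with fresh samples. Their errors add and can be made arbitrarily small, so we omit them.

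*Hidden transmissions.* If $j\in[i]_C$, party $i$ can send $j$ a message hidden from $C$. Take a path in the graph of Lemma 5. For each edge, the parties in the corresponding set $D$ publish their samples, and the endpoints obtain a key by Lemma 4. The message is relayed with one-time pads. For any other coalition, the view of this transmission is a randomized function of the message.

*One pair of coalitions.* For each pair $A,B$ in (A2) we construct a one-bit OT, $\mathrm{OT}_{A,B}$, that is secure against these two coalitions.

Suppose some $h$ lies in $S\cap T$. Alice sends both messages to $h$, hidden from $B$. Bob sends his choice to $h$, and $h$ returns the chosen message, both hidden from $A$. The view of $A$ depends only on the messages. The view of $B$ depends only on the choice and the chosen message.

Otherwise, fix $v_R$ whose matrix is not simple. The parties draw samples, the members of $R$ publish theirs, and enough samples with $V_R=v_R$ are kept. The members of $S$ send their kept samples to Alice, hidden from $B$. The members of $T$ send theirs to Bob, hidden from $A$. Alice and Bob then apply Lemma 3 to $(V_S,V_T)$.

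Since $A\subseteq S\cup R$, the view of $A$ is a randomized function of Alice's view in this two-party protocol. The same holds for $B\subseteq T\cup R$ and Bob's view.

*All pairs.* Alice and Bob draw uniform additive sharings
$$M_0\oplus M_1=\bigoplus_B d_B,\qquad M_0=\bigoplus_{A,B}c_{A,B},\qquad Z=\bigoplus_A z_A.$$
They run $\mathrm{OT}_{A,B}$ on the messages $(c_{A,B},c_{A,B}\oplus d_B)$ and the choice $z_A$. Bob receives $o_{A,B}=c_{A,B}\oplus z_Ad_B$, and these bits sum to $M_Z$.

A coalition $A$ learns nothing about $z_A$, and the other shares are independent of $Z$. A coalition $B$ learns at most all $z_A$, all $o_{A,B'}$, and the $d_{B'}$ with $B'\ne B$, since these determine all inputs of the calls that are not secure against it. Those $d_{B'}$ are uniform. Independently of them, the $o_{A,B'}$ are uniform subject to their sum. So the view of $B$ can be simulated from $(Z,M_Z)$.

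*Third parties.* Run the preceding protocol on uniform inputs $(\kappa_0,\kappa_1)$ and $c$. Bob sends $e=Z\oplus c$, and Alice returns $(M_z\oplus\kappa_{z\oplus e})_{z=0,1}$. Each of these two messages is split into additive shares, one for each $C\in\mathcal A$ containing neither $a$ nor $b$. The share for $C$ is sent hidden from $C$, which (A1) allows.

Such a $C$ learns nothing about the inputs. A coalition containing Alice does not know $c$. A coalition containing Bob does not know $\kappa_{1-c}$. ∎

## Appendix B: Proof of Lemma 7

For a record $\tau$ and honest states $g$, let $\ell_\tau(g)$ be the product of

- the probabilities of the honest tapes and honest network inputs,
- the transition probabilities of the network uses, and
- the indicators that the honest messages in $\tau$ agree with $g$.

Under any strategy, $\Pr[\Gamma_s=\tau,G_s=g]$ is $\ell_\tau(g)$ times a factor depending only on $\tau$. Hence the posterior $\nu_\tau\propto\ell_\tau$ does not depend on the strategy, and a message from $C$ does not change it. This observation holds for every seed protocol.

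Fix an undetectable strategy. We prove by induction that
$$H(G_s|\Gamma_s)=H_{\Pi_s}(G_s|\Gamma_s).\tag{6}$$
The right side equals $H(G_s|\Gamma_s')$, and $G_s-\Gamma_s-\Gamma_s'$. By the equality case of data processing, (6) implies $\nu_{\Gamma_s}=\nu_{\Gamma_s'}$ almost surely. So (6) implies that

$$\text{the posterior }\nu_{\Gamma_s}\text{ and the transcript have their honest joint law.}\tag{7}$$

Equation (6) is trivial for $s=0$. There are three kinds of next stage.

*A message from $C$.* Neither side of (6) changes.

*An honest message $f$.* It is a function of $G_s$ and the transcript, so the conditional entropy falls by $H(f|\Gamma_s)$. By (7), this quantity has its honest value.

*A network use.* The honest inputs are fresh. The new posterior is therefore the product of $\nu_{\Gamma_s}$ and the posterior of $V_{C^c}$ given $V_C$. The conditional entropy rises by $H(V_{C^c}|V_C)$, computed with the coalition's actual input law $\lambda$.

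The record $\Gamma_{s+1}'$ contains a claim $V_C'$ about this use. We have $V_{C^c}-V_C-V_C'$, and $(V_C',V_{C^c})$ has the honest law. By rigidity, the rise has its honest value.

This proves (6). The leakage is determined by the law in (7) for $s=L$. ∎

## Appendix C: Proof of Proposition 8

The protocol uses the network $O(t)$ times and transfers $24t$ bits. Consecutive genera have bounded ratios, so the rate is bounded below for all large blocklengths.

Call a probability *negligible* if it is $2^{-\Omega(N)}$, uniformly over strategies, for fixed $\theta$. When everyone is honest, the tested copies are i.i.d. with law $\Pi_s$, so abort has negligible probability.

Fix $C\in\mathcal A'$ and a strategy. By conditioning on its randomness we may take the strategy to be deterministic. Steps 1 and 2 do not involve the honest OT inputs.

### A. What the tests guarantee

At any moment, consider the joint probability of the coalition's view and the honest states $g_j$ in the unopened copies. It equals $\prod_j\ell_{\tau_j}(g_j)$ times a function of the view, where $\tau_j$ is the record of copy $j$. Indeed, honest parties run the copies independently, and their choices of test copies do not depend on the states. Therefore

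$$\text{given the view, these states are independent with laws }\nu_{\tau_j}.\tag{8}$$

Let $J_s$ be the empirical law of the true records and states over the copies present just after stage $s$. Take $N\ge1/\theta$. Write $\approx$ for distance $O(\theta)$, with constants depending only on the seed protocol and $\mathcal A$. Except with negligible probability, an execution without abort satisfies the following for all $s$.

**(i)** $J_s(\tau,g)\approx J_s(\tau)\nu_\tau(g)$. This follows from (8) and Hoeffding's inequality.

**(ii)** If stage $s$ is a network use and $\tau$ denotes the previous record, then
$$J_s(\tau,x_C,y_C)\approx J_s(\tau,x_C)\Pr[y_C|\tau,x_C],$$
where the last probability is computed from $\nu_\tau$. This follows from (8) and Azuma's inequality, as the copies use the network in turn.

**(iii)** Some kernel $\Lambda_s$ that preserves the transcript satisfies
$$\sum_\tau J_s(\tau,g)\Lambda_s(\tau'|\tau)\approx\Pi_s(\tau',g).$$

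For $s=0$, (iii) follows from (i). For $s\ge1$, let $\hat J$ be the empirical law of the true record, announced record and state in the test for $C$.

- An honest party chooses the sample, and only an $O(\theta)$ fraction of copies is ever discarded. So $\hat J(\tau)\approx J_s(\tau)$.
- The coalition speaks before the states are revealed. So (8) gives $\hat J(\tau,\tau',g)\approx\hat J(\tau,\tau')\nu_\tau(g)$.
- The test was passed. So $\hat J(\tau',g)\approx\Pi_s(\tau',g)$.

Take $\Lambda_s(\tau'|\tau)=\hat J(\tau'|\tau)$, with the identity kernel where this is undefined. Then (iii) follows from (i).

Let $J$ be the empirical law over the $N$ surviving copies. Its marginal at stage $s$ is within $O(\theta)$ of $J_s$. Let $\Delta(\tau)$ be the distance from uniform of $\sigma_C$ given the final record $\tau$. We claim that, for small enough $\theta$, (i)–(iii) imply
$$\mathbb E_J\Delta\le2\epsilon_0,\qquad\text{and, if }a,b\notin C,\qquad J[\omega\neq\alpha\beta+\gamma]\le2\epsilon_0.\tag{9}$$

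Otherwise take counterexamples with $\theta\to0$. The laws and kernels live on fixed finite sets, so a subsequence converges. Its limit $J$ satisfies (i)–(iii) exactly.

Consider the strategy for one copy that draws each input or message of $C$ from $J$, conditioned on the current record. By induction on the stage, this strategy produces the law $J$. Stage $0$ and messages from $C$ follow from (i), network uses follow from (i) and (ii), and honest messages are determined by the states and the transcript.

By (iii), this strategy is undetectable. Hence $\mathbb E_J\Delta\le\epsilon_0$. Also by (iii), $G_L$ and the transcript have their honest joint law, so the error probability in (9) is at most $\epsilon_0$. Both quantities are continuous in $J$, which is a contradiction. Fix $\theta$ so that the claim holds for every $C\in\mathcal A'$.

### B. Making most secrets uniform

Each secret takes at most $q^3$ values. Its posterior in copy $j$ is therefore a mixture that gives weight $1-\rho_j$ to the uniform law, where $\rho_j=\min\{1,q^3\Delta(\tau_j)\}$. Call the copy *flagged* if the other component is selected.

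By (8), the flags can be taken independent given the view. When the first bound in (9) holds, their expected number is at most $2q^3\epsilon_0N=N/100$. So, except with negligible probability, the protocol aborts or at most $t=N/40$ copies are flagged.

Let $E_0$ consist of the view, the flags, and the honest states in the flagged copies. Given $E_0$, the unflagged secrets are independent and uniform. In the privacy arguments below we fix a value of $E_0$ with no abort and at most $t$ flags.

### C. The coalition contains Alice

Bob's only further message is $(e_j)$. At unflagged positions it is masked by the uniform $\beta_j$. At flagged positions it reveals at most $t$ values $\varphi(P_j)$. By Lemma 2(b), these are uniform for either value of $Z$. Thus the laws of the coalition's view for $Z=0$ and $Z=1$ are negligibly far apart.

The simulator samples a view with $Z=0$ and aborts if that view does. Otherwise, for each $z$, it samples $M_z$ from the conditional law of Bob's output given this view and $Z=z$. It uses an arbitrary string if that law is undefined. It submits $(M_0,M_1)$. This reproduces the joint law of the view and the output with negligible error.

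### D. The coalition contains Bob

The unflagged $u_j$ are uniform and independent of $\psi$. By Lemma 2(b), $K_1-K_0=(\psi(Q_l))_l$ is uniform on $\mathbb F^{15t}$ given $u=(u_j)$.

The vector $r=(r_j)$ is the sum of $(\alpha_je_j-\gamma_j)_j$ and an independent uniform word of $\mathcal C$. It therefore says no more about $\psi$ than its coset does, and there are fewer than $q^{5t}$ cosets. With $E=(u,r)$, we obtain
$$\operatorname{guess}(K_0,K_1|E)\le q^{-10t}.$$

Set $Z'=1$ if the posterior probability of the actual $K_0$ given $E$ is at most $q^{-5t}$. Set $Z'=0$ otherwise. For each value of $E$, at most $q^{5t}$ values of $K_0$ give $Z'=0$. Hence
$$\operatorname{guess}(K_{1-Z'}|E,Z')\le q^{-5t}+q^{5t}q^{-10t}=2q^{-5t}.$$

Revealing $h_{Z'}$ and $h_{Z'}(K_{Z'})$ multiplies this bound by at most $2^k=q^{2t}$. By Lemma 1, the other pad is then within $q^{-t/2}$ of uniform given everything revealed.

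The simulator runs the honest parties, who need no OT inputs before the ciphertexts are formed. It aborts if they do. Otherwise it computes $Z'$, requests $M_{Z'}$, and replaces the other ciphertext by a uniform string.

### E. The coalition contains neither

At an unflagged position, $(e_j,u_j,r_j)$ is uniform for every $(\varphi,\psi,\chi)$. The flagged positions reveal at most $t$ values of each function. By Lemma 2(b), the view before the ciphertexts is independent of $Z$, and $(K_0,K_1)$ is uniform given it. By Lemma 1, both ciphertexts can be replaced by uniform strings with negligible error.

Finally, whenever $\omega_j=\alpha_j\beta_j+\gamma_j$,
$$\omega_j+r_j+u_j\varphi(P_j)=(\chi+\psi\varphi)(P_j).$$
By (9), except with negligible probability, this fails at fewer than $t$ positions. Bob then decodes $\chi+\psi\varphi\in\mathcal L_2$, whose values at the $Q_l$ form $K_Z$. So he outputs $M_Z$ unless the protocol aborts.

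The simulator runs the protocol on arbitrary inputs and aborts when that run does. ∎

## Appendix D: Proof of Theorems 10 and 11

We first build a seed protocol from one-bit OT. Let $\xi_1,\dots,\xi_{12}$ be a binary basis of $\mathbb F$. Alice draws uniform $\alpha,\gamma^{(1)},\dots,\gamma^{(12)}\in\mathbb F$. Bob draws uniform bits $\beta^{(1)},\dots,\beta^{(12)}$.

For each $l$, twelve one-bit OTs give Bob $\gamma^{(l)}+\beta^{(l)}\alpha\xi_l$. The calls run one after another, and an aborted call counts as the bit $0$. Bob's sum is
$$\omega=\alpha\beta+\gamma,\qquad\beta=\sum_l\beta^{(l)}\xi_l,\qquad\gamma=\sum_l\gamma^{(l)}.$$

With ideal OTs, $\sigma_C$ is uniform and independent of the view under every strategy. Indeed, only Bob receives anything, and each received bit is masked by a separate uniform bit of the $\gamma^{(l)}$.

Suppose each call has error $\epsilon$. Replacing the $144$ calls one at a time by their simulations shows that the correctness error is at most $144\epsilon$. It also shows that the secret and the view are jointly within $144\epsilon$ of an independent pair with a uniform secret. So the leakage is at most $288\epsilon$, for the class of strategies against which the OT is secure.

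For Theorem 11, this class contains all strategies, and Proposition 8 applies.

For Theorem 10, let $p$ be the rigid full-support distribution. Use the honest-but-curious OT of Proposition 6, with inputs from $p$ and $\epsilon\le\epsilon_0/288$. Lemma 7 extends the leakage bound to all undetectable strategies, and Proposition 8 applies. The converse is part of Proposition 6. ∎

## Appendix E: Proof of Theorem 9

### A. Deleting a redundant input

Let $x$ be redundant for party $i$, and let $W'$ be the network without it.

A protocol over $W$ becomes one over $W'$ if party $i$ imitates $x$ whenever it is required. By (1), no other party sees a difference, whatever inputs it uses. A malicious $i$ only has fewer strategies. Conversely, a protocol over $W'$ remains secure over $W$, because a malicious use of $x$ can be imitated in $W'$.

Both statements use that $i$ does not collude. Neither transformation changes the rate or the error. We may therefore assume $W=W^\circ$. The converse now follows from Proposition 6.

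Assume that $W$ is admissible. Reducedness concerns single inputs, whereas a party may be able to imitate a mixture of inputs while learning more. We therefore cannot assume that uniform inputs are rigid. Instead we construct a family of rigid distributions that together retain admissibility.

### B. Rigid input distributions

Imitation is transitive and is preserved under limits. Fix a party $i$ and an input $x$. Let $\Phi(\lambda)=H(V_{-i}|V_i)$ when $i$ uses $\lambda$ and the others use uniform inputs.

For $\eta\in(0,1)$, choose a minimizer of $\Phi$ in the nonempty compact set of distributions that imitate
$$(1-\eta)\delta_x+\eta\cdot\mathrm{uniform}.$$
As $\eta\to0$, every limit point of these minimizers imitates $\delta_x$. It gives $x$ positive mass, since $x$ is not redundant. So for some $\eta$ the minimizer, which we call $p_i^x$, has the first of the following properties.

**(P1)** $p_i^x(x)>0$.

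**(P2)** Every slice $w(v_i',\cdot)$ is a nonnegative combination of slices $w(v_i,\cdot)$ whose input lies in the support of $p_i^x$.

**(P3)** If $\lambda$ imitates $p_i^x$ with kernel $\Lambda$, then $\Lambda$ maps each view that occurs only to views with a proportional slice.

Property (P2) is equation (1) with $\mu$ of full support. For (P3), transitivity and minimality give $\Phi(\lambda)\ge\Phi(p_i^x)$. Data processing gives the reverse inequality. Equality forces the true and claimed posteriors to agree, so the slices are proportional.

For $\mathbf x=(x_i)_{i\in\mathcal P}$, put $p^{\mathbf x}=\prod_ip_i^{x_i}$. We claim that $p^{\mathbf x}$ is rigid for each $\{i\}$.

A replacement as in Definition 5 satisfies (1), with $\mu=p_i^{x_i}$, for all $v_{-i}$ whose inputs lie in the supports. Applying (P2) to each other party in turn extends (1) to all $v_{-i}$. By (P3), true and claimed views have proportional slices. They therefore have the same posterior under $p^{\mathbf x}$, and the conditional entropy is unchanged.

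### C. Admissibility is retained

Let $V^*$ be the source obtained from independent network uses, one with each $p^{\mathbf x}$.

*The closed sets are the same.* Conditional mutual information adds over independent uses. So a set $S$ is $C$-closed for $V^*$ exactly when it is closed under every $p^{\mathbf x}$. This certainly holds if $S$ is closed for $w$.

For the converse, fix $v_C$ and choose $\mathbf x$ extending its inputs. By (P1), the matrix $(v_S,v_{C^c\setminus S})\mapsto w(v)$ has rank at most one on the supports of $p^{\mathbf x}$. By (P2), the rows and columns in these supports generate all rows and columns. The whole matrix therefore has rank at most one, and $S$ is closed for $w$.

Thus (A1) holds for $V^*$, and the sets $S,T,R$ in (A2) are unchanged.

*Some matrix remains non-simple.* Suppose $S\cap T=\emptyset$ and all the matrices of $V^*$ in (A2) are simple. They are Kronecker products. Fixing a positive entry in every other factor shows that the matrices of each single use are simple.

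Fix $v_R$ and let $M=w(\cdot,\cdot,v_R)$. For $\mathbf x$ extending the inputs in $v_R$, let $I_{\mathbf x}$ and $J_{\mathbf x}$ be the rows and columns in the supports of $p^{\mathbf x}$. By (P1) and (P2):

- $M[I_{\mathbf x},J_{\mathbf x}]$ is simple;
- the rows in $I_{\mathbf x}$ generate the cone of all rows, and the columns in $J_{\mathbf x}$ generate the cone of all columns;
- every row lies in some $I_{\mathbf x}$, and every column in some $J_{\mathbf x}$.

Restriction to $J_{\mathbf x}$ is injective on the row space. Hence non-proportional rows in $I_{\mathbf x}$ have disjoint supports on $J_{\mathbf x}$. The rays spanned by the nonzero rows in $I_{\mathbf x}$ are thus linearly independent. Since they generate the row cone, they are exactly its extreme rays.

Every nonzero row belongs to some $I_{\mathbf x}$, so it lies on an extreme ray. It is therefore proportional to a row in any one fixed $I_{\mathbf x}$. The same argument applies to columns.

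So $M$ arises from a simple matrix by adding multiples of its rows and columns as new rows and columns. Hence $M$ is simple. As $v_R$ was arbitrary, this contradicts the admissibility of $W$.

Thus $V^*$ is admissible. Apply Proposition 6 to it, and form the seed protocol of Appendix D. Each network use has fresh inputs from some rigid $p^{\mathbf x}$. Lemma 7 and Proposition 8 complete the proof. ∎

## Appendix F: Proof of Corollary 12

In (a), pass to the reduced channel and use Theorem 9.

In (b), uniform inputs are rigid. Bob has no input. For a coalition of senders, a replacement as in Definition 5 writes each output distribution as a mixture of those of the true inputs. Nonredundancy forces the true and claimed inputs to coincide. So Theorem 10 applies.

It remains to check admissibility. In both cases, a sender who does not affect $W$ has a single input and can be ignored.

Let $C$ be a set of senders, and let $D$ be a $C$-closed set of senders. Summing $w=f(x_D,x_C)\,g(v_{D^c})$ over $y$ shows that $f$, and hence $W$, does not depend on $x_D$. Therefore $[b]_C=C^c$. This gives (A1) whenever Alice-$i$ affects the channel.

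*Suppose $H(X_i|Y)=0$.* Then $x_i$ is a function of $y$ on the support of $w$, so $[i]_{\{b\}}=\{i\}$. For $A=\{i\}$ and $B=\{b\}$ we have $S\cap T=\emptyset$, and distinct rows have disjoint supports. Thus (A2) fails.

*Suppose $H(X_i|Y)>0$.* Choose input tuples $x,x'$ with $x_i\ne x_i'$ that can both produce some output $y$. Let $A$ be a permitted coalition containing Alice-$i$, let $B=\{b\}$, and assume $S\cap T=\emptyset$.

Since $S$ is $\{b\}$-closed, $w$ is the product of a function of $(x_S,y)$ and a function of $y$ and the other inputs. Replacing $x_S$ by $x_S'$ in $x$ can therefore still produce $y$. So the rows $x_S$ and $x_S'$ of $w(\cdot,\cdot,x_R)$ overlap.

All rows have the same sum, so these two are equal if they are proportional. In (b), equality contradicts the distinctness of the output distributions. In (a), $T$ contains all parties other than Alice-$i$, so equality would make $x_i$ redundant. The matrix is therefore not simple, and (A2) holds. ∎
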